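# An all-or-nothing law for Pareto solutions of polynomial vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto solutions of the problem
$$\mathrm{Min}_{\mathbb R^m_+}\{f(x)\mid x\in\mathbb R^n\},$$
where $f$ is a Gaussian polynomial map of degree $d\ge2$ and $n$ is large. We show that the solution set jumps from the empty set to almost all of $\mathbb R^n$ at a critical number $m^*(n,d)$ of objectives. With $\varepsilon n$ objectives fewer, there is no weak Pareto solution. With $\varepsilon n$ objectives more, any prescribed point is a Pareto solution, although no weighted sum of the objectives is bounded from below. These statements fail with exponentially small probability. We also locate the threshold: as $n\to\infty$ and then $d\to\infty$,
$$m^*(n,d)/n=\tfrac12\log_2d+\log_2\log_2d+\log_2(e/2)+o(1).$$

## 1 Introduction

Let $f\colon\mathbb R^n\to\mathbb R^m$ be a polynomial map, and consider
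$$\mathrm{Min}_{\mathbb R^m_+}\{f(x)\mid x\in\mathbb R^n\}.\tag{VP}$$
Kim, Phạm and Tuyen [13] proved that (VP) has a Pareto solution if $f(\mathbb R^n)$ has a nonempty bounded section and $f$ is proper at the corresponding sublevel. They also showed that the second hypothesis can be dropped for a generic class of maps. Necessary and sufficient conditions for non-degenerate problems were recently given in [12].

A bounded section, however, is necessary for existence, and there is an open set of maps without one. So genericity does not tell us whether a typical problem is solvable, or how large its solution set is. We answer these questions for Gaussian polynomial maps, including the Kostlan–Shub–Smale model [20].

The case $d=1$ is classical. For an affine map, translation invariance shows that either no point or every point is a Pareto solution. By the theorem of Wendel [22] and Cover [7], the first alternative has probability
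$$2^{1-m}\sum_{k<n}\binom{m-1}{k},\tag{1}$$
so the transition takes place at $m\approx2n$.

For $d\ge2$ there is no translation invariance. Existence is decided at infinity by a nonconvex system of inequalities, whereas the optimality of a given point depends on all the terms of $f$. Nevertheless, the two properties turn out to have the same threshold.

**Contribution.** Let $d\ge2$ be fixed and $n$ be large.

(a) The existence of Pareto solutions has a sharp threshold $m^*(n,d)$ in the number of objectives (Theorem 4.1).

(b) As soon as $m\ge m^*+\varepsilon n$, each given point is a Pareto solution with probability at least $1-e^{-cn}$. Hence the solution set carries almost all the mass of any probability measure chosen in advance (Theorem 4.1 and Corollary 4.2).

(c) We determine $m^*/n$ up to an additive error that tends to zero as $d\to\infty$ (Theorem 5.1).

Section 2 describes the model and the probabilistic tools. Section 3 studies the leading forms of $f$. Statements (a) and (b) are proved in Section 4, where they are also compared with earlier work, and (c) is proved in Section 5. Section 6 concludes.

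## 2 Preliminaries

Inequalities between vectors are understood componentwise. A point $x$ is a *Pareto solution* if $f(y)\le f(x)$ implies $f(y)=f(x)$. It is a *weak Pareto solution* if no $y$ satisfies $f(y)<f(x)$. We write $\mathrm{sol(VP)}$ for the set of Pareto solutions.

For $y\in\mathbb R^m$, we denote by $y_+$ its positive part and by $y_I$ its subvector with indices in $I$. We put $\mathbf 1=(1,\dots,1)$. Vectors carry the Euclidean norm, and multilinear maps the operator norm. The unit sphere of $\mathbb R^n$ is $S$. For $\tau\le1$, every subset of the unit ball of $\mathbb R^n$ has a $\tau$-net with at most $(3/\tau)^n$ points. For a continuous map $G\colon S\to\mathbb R^m$, let
$$\|G\|_S:=\max_{u\in S}\|G(u)\|,\qquad \mathcal E(G):=\min_{u\in S}\|G(u)_+\|.$$

**Definition 2.1.** A *Kostlan map* of degree $k$ has independent components of the form $\sum_{|\omega|=k}\sqrt{k!/\omega!}\,g_\omega x^\omega$, where the $g_\omega$ are independent standard normal variables. Each component has covariance $\langle x,y\rangle^k$.

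Throughout the paper, $d\ge 2$ and
$$f=\sum_{k=0}^da_kP_k,\qquad F:=P_d.$$
Here the $P_k\colon\mathbb R^n\to\mathbb R^m$ are independent Kostlan maps of degree $k$. The weights $a_k\ge0$ are arbitrary, subject to $a_d>0$. The Kostlan–Shub–Smale model is the case $a_k^2=\binom dk$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on the parameters that have been fixed.

Fix $u\in S$. Comparing covariances gives
$$P_k(su+v)=\sum_{j=0}^k\binom kj^{1/2}s^{k-j}Q_{kj}(v)\qquad(s\in\mathbb R,\ v\perp u),\tag{2}$$
where the $Q_{kj}$ are independent Kostlan maps of degree $j$ on $u^\perp$. In particular, the affine map
$$\Lambda_u(v):=F(u)+DF(u)v/\sqrt d\qquad(v\perp u)$$
has independent standard normal coefficients. By Banach's theorem on symmetric multilinear forms [3],
$$\|D^jF(x)\|\le d^j\|F\|_S\|x\|^{d-j}\qquad(j\le d).\tag{3}$$

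We will use the following four known results.

**Lemma 2.2** (Gaussian concentration [14]). *Let $h$ be a 1-Lipschitz function of a standard Gaussian vector, and let $b$ be its mean or its median. For $t>0$, both $\mathbb P(h\ge b+t)$ and $\mathbb P(h\le b-t)$ are at most $e^{-t^2/2}$.*

This applies to $\|G\|_S$ and $\mathcal E(G+\eta\mathbf 1)$ whenever $G=\sum\theta_kP_k$ with $\sum\theta_k^2=1$.

**Lemma 2.3** (a consequence of [5]). *Let $W_j$ be a symmetric $j\times j$ matrix with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. There is $c>0$ such that $\mathbb P(\lambda_{\min}(W_j)>-\sqrt j)\le e^{-cj^2}$ for large $j$.*

**Lemma 2.4** (Talagrand's positivity principle, in the form of [19, Corollary 1]). *For each $\gamma>0$ there is $K$ with the following property. For every $n$ and every random probability measure $\nu$ on $S$, there is a deterministic function $g$ on $S$ with $|g|\le K\sqrt n$ such that the probability measure $\nu^g\propto e^g\nu$ satisfies*
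$$\mathbb E\,(\nu^g\otimes\nu^g)\{(u,u')\mid\langle u,u'\rangle\le-\gamma\}\le\gamma.$$

**Lemma 2.5** (hypercontractivity [17]). *Let $X,Y$ be jointly Gaussian standard vectors whose cross-covariance has norm at most $\varrho\le 1$. Then*
$$\mathbb P(X\in B,\,Y\in B')\le\big(\mathbb P(X\in B)\,\mathbb P(Y\in B')\big)^{1/(1+\varrho)}.$$

We also need two uniform estimates.

**Lemma 2.6.** *Put $\ell=m+n\log d$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-2\ell}$, we have $\|F\|_S\le C_0\sqrt\ell$ and*
$$\|F(u+v/\sqrt d)-\Lambda_u(v)\|\le C_0\sqrt\ell\,\|v\|^2\quad\text{for all }u\in S,\ v\perp u,\ \|v\|\le1.\tag{4}$$
*The first bound also holds for Kostlan maps of lower degree or in fewer variables.*

*Proof.* A standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+K\sqrt\ell$ with probability at most $e^{-K^2\ell/2}$. By (3), $\|F\|_S$ is at most twice the maximum of $\|F\|$ over a $1/(2d)$-net. A union bound gives the first estimate.

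For orthonormal $u,w$ and $s\in[0,1]$, consider $d^{-1}D^2F(u+sw/\sqrt d)[w,w]$. By (2), its coordinates have variance at most $\sum_jj^4/j!$. By (3), it is $Cd^2\|F\|_S$-Lipschitz in $(u,w,s)$, with $C$ absolute. A union bound over a $d^{-2}$-net of size $(Cd^2)^{2n+1}$ bounds it uniformly by an absolute multiple of $\sqrt\ell$. Taylor's formula gives (4). $\square$

## 3 Leading forms and descent directions

### 3.1 Leading forms

**Proposition 3.1.** *Almost surely, exactly one of the following holds.*

(A) *$F(u)<0$ for some $u\in S$. In this case $f(\mathbb R^n)+\mathbb R^m_+=\mathbb R^m$, and* (VP) *has no weak Pareto solution.*

(B) *$\mathcal E(F)>0$. In this case all the sets $\{x\mid f(x)\le t\}$ are compact, and* (VP) *has a Pareto solution.*

*Proof.* By the parametric Sard theorem, almost surely $0$ is a regular value of $F_I|_S$ for every nonempty $I$. If $F(u)\le0$, the gradients of the components vanishing at $u$ are therefore independent, and $F(u')<0$ at some nearby $u'\in S$. All components of $f(su')$ then tend to $-\infty$ as $s\to\infty$, which gives (A).

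If there is no such $u$, then $\max_iF_i$ has a positive minimum on $S$, so $\max_if_i$ is coercive. A minimizer of $\sum_if_i$ on $\{f\le f(0)\}$ is a Pareto solution. $\square$

Thus $\mathbb P(\mathrm{sol(VP)}\ne\emptyset)=\mathbb P(\mathcal E(F)>0)$. This probability is nondecreasing in $m$ and does not depend on the weights.

**Definition 3.2.** The *threshold* $m^*=m^*(n,d)$ is the least $m$ for which $\mathbb P(\mathrm{sol(VP)}\neq\emptyset)\ge1/2$.

**Lemma 3.3.** *For fixed $d$, we have $m^*=O(n)$.*

*Proof.* Let $m\ge n\log d$. For fixed $u$ we have $\mathbb E\|F(u)_+\|\ge\sqrt m/3$, so $\|F(u)_+\|\le\sqrt m/6$ has probability at most $e^{-m/72}$. Lemma 2.6, (3) and a $1/(12C_0d)$-net give
$$\mathbb P(\mathcal E(F)=0)\le(36C_0d)^ne^{-m/72}+e^{-2m}.\qquad\square$$

### 3.2 Approximate and exact descent directions

In the rest of this section $d$ and $A\ge1$ are fixed, $m\le An$, and $L:=C_0\sqrt{A+\log d}$. Then w.o.p. $\|F\|_S\le L\sqrt n$, so that $F$ is $dL\sqrt n$-Lipschitz on $S$.

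Concentration cannot distinguish $\mathcal E(F)=0$ from $\mathcal E(F)=o(\sqrt n)$. We close this gap with directions of negative curvature. The idea comes from the Hessian descent of Subag [21] and Montanari and Subag [15], and from the counting of active constraints in the theory of jamming [8].

**Lemma 3.4.** *Fix $\gamma\in(0,1)$. W.o.p., for all $u\in S$, all unit vectors $\lambda\in\mathbb R^m$ and all $I$ with $|I|\le(1-\gamma)n$, there is a unit vector $v\perp u$ such that*
$$\|DF_I(u)v\|\le1/n,\qquad\langle\lambda,D^2F(u)[v,v]\rangle\le-\sqrt{\gamma n}.$$

*Proof.* First fix $u,\lambda,I$. The space $T=u^\perp\cap\ker DF_I(u)$ has dimension $j\ge\gamma n-1$. By (2), conditionally on $T$, the restriction of $\langle\lambda,D^2F(u)\rangle$ to $T$ has the law of $\sqrt{d(d-1)}\,W_j$. By Lemma 2.3, it has an eigenvalue at most $-\sqrt{2(\gamma n-1)}$, except with probability $e^{-cn^2}$.

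Take a union bound over all $I$ and over $n^{-2}$-nets for $u$ and $\lambda$. There are only $e^{O(n\log n)}$ choices. For general $(u,\lambda)$, project the eigenvector of the nearest net point onto $u^\perp$ and normalize it. By (3), this changes both quantities in the statement by $O(n^{-3/2})$. $\square$

**Proposition 3.5.** *Fix $\gamma\in(0,1/2)$, $\eta>0$ and $0<\delta\le\gamma^{3/2}\eta^2/(32d^2L^2)$. W.o.p. the following holds for every $J\subset\{1,\dots,m\}$. If some $u_0\in S$ satisfies*
$$\|F_J(u_0)_+\|\le\delta\sqrt n,\qquad\#\{i\in J\mid F_i(u_0)>-\eta\}\le(1-2\gamma)n,$$
*then $F_J(u)<0$ for some $u\in S$.*

*Proof.* Assume that $\|F\|_S\le L\sqrt n$ and that the conclusion of Lemma 3.4 holds. Put $\tau=n^{-1/2}$, and let $u\in S$ minimize
$$\Psi(u):=\|(F_J(u)+\tau\mathbf 1)_+\|+\tfrac14\sqrt{\gamma n}\,\|u-u_0\|^2.$$
For large $n$ we have $\Psi(u)\le\Psi(u_0)\le2\delta\sqrt n$. Hence $\|u-u_0\|^2\le8\delta/\sqrt\gamma$, and so $\|F(u)-F(u_0)\|^2\le\gamma\eta^2n/4$. At most $\gamma n$ components have therefore changed by $\eta/2$ or more. It follows that $I:=\{i\in J\mid F_i(u)\ge-\tau\}$ has at most $(1-\gamma)n$ elements.

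Let $E:=\|F_I(u)+\tau\mathbf 1\|$. If $E<\tau$, then $F_J(u)<0$ and we are done. Suppose that $E\ge\tau$. Let $\lambda=(F_I(u)+\tau\mathbf 1)/E$, extended by zeros, and take $v$ from Lemma 3.4. Put $u_t=u\cos t+v\sin t$ and
$$\psi(t):=\|F_I(u_t)+\tau\mathbf 1\|+\tfrac14\sqrt{\gamma n}\,\|u_t-u_0\|^2.$$
For small $t$, the function $\psi$ is smooth and $\psi(t)\ge\Psi(u_t)\ge\Psi(u)=\psi(0)$. Thus $\psi''(0)\ge0$.

On the other hand, $DF(u)u=dF(u)$ and $\langle\lambda,F(u)\rangle\ge-\tau\sqrt{|I|}\ge-1$. Therefore
$$\begin{aligned}\psi''(0)&\le\langle\lambda,D^2F(u)[v,v]-dF(u)\rangle+\frac{\|DF_I(u)v\|^2}{E}+\tfrac12\sqrt{\gamma n}\\&\le-\tfrac12\sqrt{\gamma n}+d+n^{-3/2}.\end{aligned}$$
This is negative for large $n$, a contradiction. $\square$

We write $F^{(m)}$ when the number of components has to be displayed.

**Proposition 3.6.** *Fix $\varepsilon\in(0,1)$. There are $\delta,c>0$ such that, for large $n$ and $\lceil\varepsilon n\rceil<m\le An$,*
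$$\mathbb P\big(\mathcal E(F^{(m-\lceil\varepsilon n\rceil)})=0\big)\ge\mathbb P\big(\mathcal E(F^{(m)})\le\delta\sqrt n\big)-e^{-cn}.$$

*Proof.* Put $\gamma=\varepsilon/(10A)$. We claim that for some fixed $\eta>0$, w.o.p.,
$$\#\{i\mid|F_i(u)|\le\eta\}\le(1+\gamma)n\quad\text{for all }u\in S.\tag{5}$$
Let $k=\lceil(1+\gamma)n\rceil$. Suppose that (5) fails and $\|F\|_S\le L\sqrt n$. Then $\|F_I(u')\|\le(1+dL)\eta\sqrt k$ for some $I$ of size $k$ and some $u'$ in a fixed $\eta$-net. This has probability at most $2^{An}(3/\eta)^n\big(2(1+dL)\eta\big)^k$, which is below $e^{-n}$ if $\eta$ is small. The claim follows.

Choose $\delta\le\eta\sqrt\gamma$ satisfying the hypothesis of Proposition 3.5. Suppose that (5) holds and $\|F(u_0)_+\|\le\delta\sqrt n$. Then $I_0=\{i\mid F_i(u_0)>-\eta\}$ has at most $(1+2\gamma)n$ elements.

Let $J$ be a uniformly random set of $m-\lceil\varepsilon n\rceil$ indices, independent of $F$. Conditionally on $F$, the mean of $|J\cap I_0|$ is at most $(1-10\gamma)(1+2\gamma)n\le(1-8\gamma)n$. By Hoeffding's inequality for sampling without replacement, w.o.p. $|J\cap I_0|\le(1-2\gamma)n$. Proposition 3.5 then gives $\mathcal E(F_J)=0$. Finally, $F_J$ has the law of $F^{(m-\lceil\varepsilon n\rceil)}$. $\square$

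### 3.3 Comparison with terms of lower degree

The next result says that terms of lower degree do not make a system of inequalities easier to satisfy. It is a comparison in the spirit of Gordon [9]. The covariances are ordered only when $\langle u,u'\rangle\ge0$, and Lemma 2.4 takes care of the other pairs.

**Proposition 3.7.** *Let $G=\sum_{k=0}^d\theta_kP_k$ with $\sum\theta_k^2=1$. Then, uniformly in $\theta$ and $m\le An$,*
$$\mathbb E\,\mathcal E(G)\ge\mathbb E\,\mathcal E(F)-o(\sqrt n).$$

*Proof.* We may replace $F$ by a copy independent of $G$. On $S$, the components of $F$ and $G$ have covariances $q^d$ and $\xi(q)=\sum\theta_k^2q^k$, where $q=\langle u,u'\rangle$.

Let $h$ be the convolution of $y\mapsto\|y_+\|$ with a smooth probability density supported in the unit ball. Then $|h(y)-\|y_+\||\le1$, $\nabla h\ge0$ and $\|\nabla h\|\le1$.

Fix $\tau,\gamma\in(0,1)$, $\beta>0$ and a $\tau$-net $T\subset S$ with $|T|\le(3/\tau)^n$. Put $X_t=\sqrt t\,G+\sqrt{1-t}\,F$. Let $\nu_t$ be the probability measure on $T$ with weights proportional to $\exp(-\beta\sqrt n\,h(X_t(u)))$. Apply Lemma 2.4 to $\nu_t$, with $t$ uniformly distributed in $[0,1]$. With the resulting function $g$, set
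$$\varphi(t):=\mathbb E\log\sum_{u\in T}\exp\big(g(u)-\beta\sqrt n\,h(X_t(u))\big).$$
Since $\xi(1)=1$, Gaussian integration by parts gives
$$\varphi'(t)=\frac{\beta^2n}2\,\mathbb E\iint\big(q^d-\xi(q)\big)\big\langle\nabla h(X_t(u)),\nabla h(X_t(u'))\big\rangle\,d\nu_t^g(u)\,d\nu_t^g(u').$$
The scalar product of the gradients lies in $[0,1]$. The factor $q^d-\xi(q)$ is at most $0$ for $q\ge0$, at most $2\gamma$ for $-\gamma\le q\le0$, and always at most $2$. Hence $\varphi(1)-\varphi(0)\le2\beta^2\gamma n$.

By Lemmas 2.2 and 2.6 and (3), the expected Lipschitz constant of $G$ on $S$ is at most $C\sqrt n$, with $C=C(d,A)$. Consequently,
$$\begin{aligned}\varphi(1)&\ge-K\sqrt n-\beta\sqrt n\,\big(\mathbb E\,\mathcal E(G)+C\tau\sqrt n+1\big),\\ \varphi(0)&\le K\sqrt n+n\log(3/\tau)-\beta\sqrt n\,\big(\mathbb E\,\mathcal E(F)-1\big).\end{aligned}$$
These three inequalities yield
$$\mathbb E\,\mathcal E(F)-\mathbb E\,\mathcal E(G)\le\Big(C\tau+\frac{\log(3/\tau)}\beta+2\beta\gamma\Big)\sqrt n+\frac{2K}\beta+2.$$
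It remains to take $\tau$ small, then $\beta$ large, and then $\gamma$ small. $\square$

## 4 Existence of Pareto solutions

The following is our main result.

**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon>0$. There are $c>0$ and $n_0$, depending only on $d$ and $\varepsilon$, such that the following hold for all $n\ge n_0$ and all weights.*

(i) *If $m\le m^*(n,d)-\varepsilon n$, then with probability at least $1-e^{-cn}$ we have $f(\mathbb R^n)+\mathbb R^m_+=\mathbb R^m$, so that* (VP) *has no weak Pareto solution.*

(ii) *If $m\ge m^*(n,d)+\varepsilon n$, then*
$$\mathbb P\big(x\in\mathrm{sol(VP)}\big)\ge1-e^{-cn}\quad\text{for every }x\in\mathbb R^n.$$

*Proof.* We may assume that $\varepsilon<1$. Put $b=\lceil\varepsilon n/2\rceil$. By Lemma 3.3 there is $A=A(d)$ with $m^*+b\le An$. Let $\delta$ be given by Proposition 3.6 for $\varepsilon/2$.

(i) For large $n$ we have $m\le m^*-1-b$. The median of $\mathcal E(F^{(m^*-1)})$ is $0$, so this variable is w.o.p. at most $\delta\sqrt n$. By Proposition 3.6, w.o.p. $\mathcal E(F^{(m^*-1-b)})=0$. The same is then true with $m$ components, and Proposition 3.1 applies.

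(ii) We first treat $m=m^*+b$. Proposition 3.6 and the definition of $m^*$ give $\mathbb P(\mathcal E(F)\le\delta\sqrt n)\le2/3$ for large $n$. By Lemma 2.2, $\mathbb E\,\mathcal E(F)\ge\delta\sqrt n-2$. Proposition 3.7 and Lemma 2.2 now show that each map $G$ as in Proposition 3.7 satisfies
$$\mathcal E(G)\ge\delta\sqrt n/2\quad\text{w.o.p.},\tag{6}$$
with constants that do not depend on its coefficients $\theta_k$.

Write $x=tw$ with $w\in S$. Every $y\in\mathbb R^n$ has the form $sw+ru$ with $u\in S\cap w^\perp$. The expansion (2) at $w$ gives
$$f(y)-f(x)=\sum_{0\le j\le k\le d}\theta_{kj}Q_{kj}(u)=:G_\theta(u),$$
where
$$\theta_{k0}=a_k(s^k-t^k),\qquad\theta_{kj}=a_k\binom kj^{1/2}s^{k-j}r^j\quad(j\ge1).$$

For a fixed unit vector $\theta$, the map $G_\theta$ has the law of the restriction to $S\cap w^\perp$ of a map as in (6). Moreover, w.o.p. every $Q_{kj}$ is bounded by $L\sqrt n$ on $S\cap w^\perp$. In that case
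$$\|G_\theta(u)-G_{\theta'}(u)\|\le(d+1)L\sqrt n\,\|\theta-\theta'\|.$$
Apply (6) on a net of mesh $\delta/(4(d+1)L)$ in the sphere of unit vectors $\theta$. The size of this net does not depend on $n$. By homogeneity in $\theta$, we obtain that w.o.p.
$$\|(f(y)-f(x))_+\|\ge\tfrac14\delta\sqrt n\,\|\theta\|\quad\text{for all }y\in\mathbb R^n.\tag{7}$$

For $m>m^*+b$, inequality (7) remains valid, because additional objectives can only increase its left-hand side. If $f(y)\le f(x)$, then (7) forces $\theta=0$, and hence $f(y)=f(x)$. Thus $x\in\mathrm{sol(VP)}$. $\square$

**Corollary 4.2.** *Fix $d\ge2$, $\varepsilon>0$ and $A\ge1$, and let $c$ be as in Theorem 4.1. Let $m^*+\varepsilon n\le m\le An$, and let $\mu$ be a Borel probability measure on $\mathbb R^n$. Then w.o.p.:*

(i) *$\mu(\mathrm{sol(VP)})\ge1-e^{-cn/2}$;*

(ii) *no function $\langle\lambda,f\rangle$ with $\lambda\ne0$ is bounded from below.*

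*Proof.* The relation $x\in\mathrm{sol(VP)}$ is semi-algebraic in $x$ and the coefficients of $f$. So (i) follows from Fubini's theorem and Markov's inequality.

For (ii), let $\|\lambda\|=1$ and let $u$ minimize $\langle\lambda,F\rangle$ on $S$. Then $d\langle\lambda,F(u)\rangle\le\langle\lambda,D^2F(u)[v,v]\rangle$ for all unit vectors $v\perp u$. Lemma 3.4 with $I=\emptyset$ gives $\langle\lambda,F(u)\rangle<0$. Hence $\langle\lambda,f(su)\rangle\to-\infty$ as $s\to\infty$. $\square$

**Remark 4.3.** We compare these statements with earlier work.

- By Proposition 3.1, the sufficient condition of [13, Theorem 4.1] is almost surely also necessary, and Theorem 4.1 says when it holds. The existence theorems of [4, 10] require $f$ to be bounded from below. By Corollary 4.2, they do not apply near the threshold, and weighted sums find none of the solutions.
- Montanari and Subag [15] bound the satisfiability threshold for systems of Gaussian polynomial *equations* on the sphere. Random systems of *linear* inequalities are perceptron models. For these, see [16, 23] on sharp threshold sequences over the discrete cube, [1] on concentration of the margin, and [18] on the spherical free energy. We know of no earlier sharp threshold for Gaussian polynomial inequalities of degree $d\ge2$, and of no nonlinear analogue of Theorem 4.1(ii).
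- Pareto points of finite random samples with a growing number of coordinates are studied in [11]. In that setting a Pareto point always exists.

## 5 Location of the threshold

Put
$$\alpha_d:=\tfrac12\log_2d+\log_2\log_2d+\log_2(e/2).$$

**Theorem 5.1.** *We have*
$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\Big|\frac{m^*(n,d)}n-\alpha_d\Big|=0.$$

In this section $N=n-1$, and $C,c$ denote positive absolute constants. The number $\alpha_d$ is chosen so that, for fixed $t\in\mathbb R$ and $\alpha=\alpha_d+t$,
$$e\alpha\sqrt d\;2^{-\alpha}\longrightarrow2^{-t}\qquad(d\to\infty).\tag{8}$$

### 5.1 The upper bound

**Proposition 5.2.** *For $m>N$,*
$$\mathbb P(\mathcal E(F)=0)\le2n\,2^{-m}\Big(\frac{em\sqrt d}N\Big)^N\exp\frac{CN^3}{(m-N)^2}.$$

*Proof.* Almost surely, the set $Z_I=\{u\in S\mid F_I(u)=0\}$ is empty for $|I|>N$, and is a manifold of dimension $j$ for $|I|=k=N-j$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^n$. Let $c_j$ be the expected number of critical points of $\langle g,\cdot\rangle$ on $Z_I$. Almost surely the Lagrange multipliers of the $F_i$, $i\in I$, are nonzero at all these points, since the exceptional vectors $g$ form a set of dimension at most $n-1$.

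Suppose that $\{u\in S\mid F(u)\le0\}$ is nonempty, and minimize $\langle g,\cdot\rangle$ on it. We obtain a critical point on some $Z_I$, with positive multipliers and with $F_i<0$ for $i\notin I$. Changing the signs of the $F_i$ preserves the law of $F$, the sets $Z_I$ and their critical points. Each critical point meets the sign conditions for at most one of the $2^m$ choices of signs. Hence
$$\mathbb P(\mathcal E(F)=0)\le2^{-m}\sum_{j=0}^N\binom m{N-j}c_j.\tag{9}$$

Let $\omega_j$ be the volume of the $j$-dimensional unit sphere. The Kac–Rice formula [2, Chapter 6] gives $\mathbb E\,\mathrm{vol}\,Z_I=d^{k/2}\omega_j$. In particular $c_0=2d^{N/2}$, as in [20]. Also $c_N=2$.

Let $0<j<N$. Following Chern and Lashof [6], apply the area formula to the map $(u,y)\mapsto y$ on the normal bundle of $Z_I$ in $\mathbb R^n$. Its Jacobian is $|\det\mathrm{II}_y|$, where $\mathrm{II}_y$ is the second fundamental form in the direction $y$. Together with the Kac–Rice formula, this gives
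$$c_j=(2\pi)^{-j/2}d^{k/2}\omega_j\;\mathbb E^*|\det\mathrm{II}_y|.$$
Here $u$ is fixed, $F_I(u)$ is conditioned to vanish, and $y$ is a standard Gaussian vector in the normal space. Under $\mathbb E^*$, the law of the standard Gaussian $k\times N$ matrix $B=DF_I(u)|_{u^\perp}/\sqrt d$ is reweighted proportionally to $\sqrt{\det BB^{\mathsf T}}$.

Write $y=au+\sum_{i\in I}\lambda_i\nabla F_i(u)$, so that $a$ is standard normal. By (2), given $a$, $B$ and $\lambda$, the form $-\mathrm{II}_y$ has the law of $a\,\mathrm{Id}+\sqrt{d(d-1)}\,\|\lambda\|W_j$.

We have $d\|\lambda\|^2=\zeta^{\mathsf T}(BB^{\mathsf T})^{-1}\zeta$, where $\zeta\in\mathbb R^k$ is standard Gaussian and independent of $B$. By rotation invariance, $\sqrt d\|\lambda\|$ has the law of $\|\zeta\|/D$, where $D$ is the distance from the last row of $B$ to the span of the other rows. The reweighting changes the law of $D$ from $\chi_{j+1}$ to $\chi_{j+2}$, so
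$$\mathbb E^*D^{-j}=2^{-j/2}/\Gamma(j/2+1)\le(C/\sqrt j)^j.$$
The $L^j$-norms of $a$ and $\|W_j\|$ are at most $C\sqrt j$, and that of $\|\zeta\|$ is at most $C\sqrt N$. Therefore $\mathbb E^*|\det\mathrm{II}_y|\le(C\sqrt{dN})^j$. Since $\omega_j\le(C/\sqrt j)^j$, we obtain
$$c_j\le2d^{N/2}(CN/j)^{j/2}\qquad(1\le j\le N).$$
Insert this in (9), and use $\binom m{N-j}\le(em/N)^N\big(N/(m-N)\big)^j$ and $(x/j)^{j/2}\le e^x$. $\square$

Fix $\varepsilon>0$ and take $m=\lceil(\alpha_d+\varepsilon)N\rceil$. By (8), for large $d$ the bound in Proposition 5.2 is exponentially small in $n$. Thus $\limsup_nm^*/n\le\alpha_d+\varepsilon$.

### 5.2 The lower bound

We apply the second moment method to the points $u$ at which the linearized inequalities have a small solution set close to $u$. Fix $\varepsilon\in(0,1)$, and put
$$\alpha=\alpha_d-\varepsilon,\quad m=\lceil\alpha N\rceil,\quad r=\alpha^{-0.9},\quad\rho=\alpha^{-0.95},\quad\kappa=\alpha^{-1.1}.$$
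Below, $d$ is large in terms of $\varepsilon$, and $n$ is large in terms of $d$. In particular, $\ell\le3m$ in Lemma 2.6.

**Definition 5.3.** An affine map $\Lambda\colon\mathbb R^N\to\mathbb R^m$ has a *pocket* at $v$ if $\|v\|\le r$, $\Lambda(v)\le-\kappa\mathbf 1$, and
$$\|\Lambda(z)_+\|\ge c_1\sqrt m\,\|z-v\|^{3/2}\quad\text{whenever }\rho\le\|z-v\|\le1.$$
Here $c_1>0$ is an absolute constant, fixed in the next proof.

Having a pocket is invariant under orthogonal transformations of $\mathbb R^N$. Let $p$ be its probability when $\Lambda$ has independent standard normal coefficients.

**Lemma 5.4.** *We have $p\ge(2^{\varepsilon/2}r/\sqrt d)^N\ge2^{-m}$.*

*Proof.* For $|I|=N$, let $v_I$ be the zero of $\Lambda_I$. Let $E_I$ be the event that $\|v_I\|\le r$, that $\Lambda_i(v_I)<0$ for $i\notin I$, and that the first basis vector is a strictly positive combination of the gradients of the $\Lambda_i$, $i\in I$. On $E_I$, the point $v_I$ is the unique maximizer of the first coordinate on $\{\Lambda\le0\}$, and its active set is $I$. So these events are disjoint.

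The vector $(1,v_I)$ spans a uniformly random line in $\mathbb R^{N+1}$. Changing signs as before, we find
$$\mathbb P(E_I)=2^{-m}\,\mathbb P(\|v_I\|\le r)=2^{-m}\Big(\frac r{\sqrt{1+r^2}}\Big)^Ne^{o(N)}.$$

We claim that, given $\Lambda_I$ and $E_I$, the following holds for $v=v_I$ with probability at least $1/2$:
$$\#\{i\mid\Lambda_i(z)\ge t\}\ge ctm\quad\text{whenever }t:=\|z-v\|\in[\rho,1].\tag{10}$$
Under this conditioning the $\Lambda_i$, $i\notin I$, are independent. Each is a standard Gaussian affine function multiplied by the sign that makes it negative at $v$.

Fix $z$. Before conditioning, the Gaussian pair $\big(\Lambda_i(v),(\Lambda_i(z)-\Lambda_i(v))/t\big)$ has variances in $[1,2]$ and correlation at most $r$ in absolute value. It lies in $(-t,0)\times[3,4]$ with probability at least $ct$, and then $\Lambda_i(z)\ge2t$. By Chernoff's bound this happens for at least $ctm$ indices, except with conditional probability $e^{-c\rho m}$.

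Since $\rho m\ge\alpha^{0.05}N$, we can take a union bound over an $\alpha^{-3}$-net of the shell $\rho\le\|z-v\|\le1$. With probability tending to one, the linear part of $(\Lambda_i)_{i\notin I}$ has norm at most $3\sqrt m$; the signs do not affect this norm. Passing from a net point to a nearby $z$ then changes at most $36m\alpha^{-6}/t^2$ of these values by more than $t/2$. This is negligible compared with $tm$, so (10) follows with a smaller $c$.

Let $\mathcal B$ be the set of affine maps for which some $v$ with $\|v\|\le r$ satisfies $\Lambda(v)\le0$ and (10). Since $\binom mN\ge(m-N)^N/N!$, relation (8) gives
$$\mathbb P(\mathcal B)\ge\tfrac12\binom mN\mathbb P(E_I)\ge(2^{3\varepsilon/4}r/\sqrt d)^N.$$
The last inequality of the lemma follows from (8) and $\alpha r\to\infty$. In particular, $\mathbb P(\mathcal B)\ge2^{-m}$.

If $\Lambda+\kappa\mathbf 1\in\mathcal B$, then $\Lambda$ has a pocket for a suitable absolute $c_1$, because $\kappa\le\rho/2$. Hölder's inequality, applied to the density of this Gaussian shift, gives $\mathbb P(\mathcal B)\le p^{1/(1+\kappa)}e^{\kappa m/2}$. Hence $p\ge\mathbb P(\mathcal B)e^{-2\kappa m}$. As $\kappa m\le2\alpha^{-0.1}N$, the lemma follows. $\square$

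Let $\sigma$ be the uniform probability measure on $S$, and let $U=\{u\in S\mid\Lambda_u\text{ has a pocket}\}$. Then $\mathbb E\,\sigma(U)=p$. Let $\mathcal G$ be the event in Lemma 2.6. Its complement has probability at most $e^{-2m}\le p/4$.

**Lemma 5.5.** *There is an absolute constant $s_0>0$ such that, on $\mathcal G$, every spherical cap of angular radius $s_0/\sqrt d$ meets $U$ in a set of measure at most $p$.*

*Proof.* Take $s_0\le1/10$. Let $u,u'\in U$ lie in such a cap, with pockets at $v$ and $v'$. Put $x=u+v/\sqrt d$ and $x'=u'+v'/\sqrt d$. By (4), $\|F(x')_+\|\le C\sqrt m\,r^2$.

The ray through $x'$ meets $u+u^\perp$ at a point $u+z/\sqrt d=bx'$, where $\|z\|\le5s_0$ and $b^d\le\sqrt e$. Put $t=\|z-v\|\le6s_0$. Homogeneity and (4) give
$$\|\Lambda_u(z)_+\|\le C\sqrt m\,(r^2+t^2).$$
If $t\ge\rho$, it follows that $c_1t^{3/2}\le C(r^2+t^2)$. This is impossible for small $s_0$ and large $d$, since $r^2/\rho^{3/2}\to0$. Thus $t<\rho$, and the angle between $u'$ and $x$ is at most $(r+\rho)/\sqrt d$.

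Now keep $u$ and $v$ fixed and let $u'$ vary. A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\vartheta^N$. As $r+\rho\le2^{\varepsilon/2}r$, Lemma 5.4 completes the proof. $\square$

**Lemma 5.6.** *We have $\mathbb E[\sigma(U)^2\,1_{\mathcal G}]\le C\sqrt{nd}\;p^2$.*

*Proof.* By Lemma 5.5, the pairs $(u,u')$ with $u'$ within angle $s_0/\sqrt d$ of $u$ or $-u$ contribute at most $2p^2$.

For any other pair, let $\vartheta$ be its angle, and put $q=\cos\vartheta$ and $s=\sqrt d\sin\vartheta\ge s_0/2$. Differentiate the covariance $\langle x,y\rangle^d$ in frames adapted to the plane of $u$ and $u'$. We find that the cross-covariance of the coefficients of $\Lambda_u$ and $\Lambda_{u'}$ is block diagonal, with blocks
$$q^{d-1}\qquad\text{and}\qquad q^{d-2}\begin{pmatrix}q^2&-sq\\ sq&q^2-(1-1/d)s^2\end{pmatrix}.$$
Its norm $\varrho$ therefore satisfies
$$\varrho\le3(1+s^2)e^{-s^2/4}q^2.\tag{11}$$

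As $d\to\infty$, the norms of the two blocks converge to $e^{-s^2/2}$ and $\exp\big(\operatorname{arsinh}(s^2/2)-s^2/2\big)$, uniformly for bounded $s$. Both limits are below $1$ for $s>0$. Together with (11), this gives $\varrho\le1-c$ for all the pairs under consideration.

By Lemmas 2.5 and 5.4,
$$\mathbb P(u,u'\in U)\le p^{2/(1+\varrho)}\le p^2H^N,\qquad H:=(\sqrt d/r)^{2\varrho/(1+\varrho)}.$$
We claim that $H\sin\vartheta\le1$. If $s\le\log d$, then $\sin\vartheta\le(\log d)/\sqrt d$ and $H\le(\sqrt d\log d)^{1-c}$. If $s>\log d$, then (11) gives $\varrho\le q^2/d$, so $H\le e^{q^2/2}$, while $\sin\vartheta\le e^{-q^2/2}$. This proves the claim.

The density of $\vartheta$ is at most $C\sqrt n\sin^{N-1}\vartheta$, and $1/\sin\vartheta\le C\sqrt d$ for these pairs. So they contribute at most $C\sqrt{nd}\,p^2$. $\square$

*Proof of Theorem 5.1.* It remains to show that $m^*>m$. Put
$$\delta=2\sqrt\alpha\,\exp\Big(-\frac{\kappa^2}{16r^4}\Big)=2\sqrt\alpha\,\exp(-\alpha^{1.4}/16).$$
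As $d\to\infty$, this tends to zero faster than any power of $1/d$. Let $\mathcal D$ be the event that $\mathcal E(F+\frac\kappa4\mathbf 1)\le\delta\sqrt n$.

Fix $u$ and condition on $\Lambda_u$, assuming that it has a pocket at $v$. By (2), the vector $R=F(u+v/\sqrt d)-\Lambda_u(v)$ has centered Gaussian coordinates of variance at most $r^4$. Let $w\in S$ be the normalization of $u+v/\sqrt d$. Then $F(w)=b(\Lambda_u(v)+R)$ with $1/2\le b\le1$, so
$$(F_i(w)+\kappa/4)_+\le(R_i-\kappa/2)_+.$$
The conditional mean of $\|(F(w)+\frac\kappa4\mathbf 1)_+\|^2$ is therefore at most $m\exp(-\kappa^2/(8r^4))\le\delta^2n/4$. By Markov's inequality, $\mathbb P(\mathcal D\mid u\in U)\ge3/4$.

It follows that $\mathbb E[\sigma(U)1_{\mathcal D\cap\mathcal G}]\ge p/2$. The Cauchy–Schwarz inequality and Lemma 5.6 give $\mathbb P(\mathcal D)\ge c/\sqrt{nd}$. By Lemma 2.2, w.o.p. there is $u_0\in S$ with
$$\|(F(u_0)+\tfrac\kappa4\mathbf 1)_+\|\le2\delta\sqrt n.$$
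At this point $\|F(u_0)_+\|\le2\delta\sqrt n$, and at most $256\delta^2n/\kappa^2\le n/2$ components of $F(u_0)$ exceed $-\kappa/8$.

For large $d$, Proposition 3.5 applies with $A=\alpha$, $\gamma=1/4$, $\eta=\kappa/8$ and $2\delta$ in place of $\delta$. Hence $\mathcal E(F)=0$ w.o.p., and $m^*>m$. Thus $\liminf_nm^*/n\ge\alpha_d-\varepsilon$, which together with Section 5.1 proves the theorem. $\square$

**Remark 5.7.** Let $x\ne0$. The probability that $Df(x)v\le0$ for some $v\ne0$ is given by (1). If no such $v$ exists, then $x$ is a strict local Pareto solution. Consider the range
$$(2+\varepsilon)n\le m\le m^*-\varepsilon n,$$
which is nonempty for large $d$ by Theorem 5.1. There, any given $x\neq0$ is w.o.p. a strict local Pareto solution, and yet (VP) has no weak Pareto solution.

## 6 Conclusions

For Gaussian polynomial maps of any fixed degree, Pareto solutions appear at a sharp threshold in the number of objectives, and beyond it almost every point is Pareto optimal. We located this threshold for large degrees. We have not proved that $m^*(n,d)/n$ converges for fixed $d\ge2$. This question remains open, as does the size of the solution set when $m=m^*+o(n)$.
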